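# Moments of Causal Effects under Latent Monotone Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawakami and Tian (2025) identify the moments of causal effects under a monotonicity assumption and give Fréchet bounds without it. We study what remains when treatment is exogenous and monotonicity holds only within $k$ unobserved classes of unknown sizes. For two arms and arbitrary marginals, we obtain sharp bounds on every finite even moment, even if a given fraction of subjects is exempt from monotonicity. The extremal models cut the population into blocks and reverse the order of the blocks. With no exempt subjects, they also give sharp upper bounds on the variance of any linear contrast and on the product moment of two effects with a common reference arm.

We then show how far the assumption-free bounds can be improved. For every $k\ge2$, the upper bound on an even central moment of order $m$ falls by a factor of at most $2^{m-1}$, and this factor is best possible. For outcomes in $[0,1]$, the largest possible gain for the variance is $(1+o(1))/(3k^2)$. For every moment of order at least two and every product moment, the largest gain over the sharp assumption-free bounds has order $k^{-2}$.

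## 1 Introduction

The moments of the causal effect $Y_1-Y_0$ describe how the response to a treatment varies across subjects. They depend on the joint law of $(Y_0,Y_1)$, which an experiment does not reveal.

Kawakami and Tian (2025) treat two situations. If the outcome is monotone in one latent variable, treatment preserves the order of subjects and the moments are identified. If nothing is assumed about this order, they derive bounds from the Fréchet inequalities, and they list narrower bounds as future work. Their Appendix D also allows monotonicity to hold only given a covariate, which must be observed.

That covariate may well be missing. A drug may preserve the order of patients within each of a few metabolic types, although nobody recorded the types. This leads to our first question:

> (**Question 1**). *What can be learned about the moments if order is preserved only within $k$ unobserved classes?*

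Point identification is the case $k=1$, and the assumption-free problem is the limit $k\to\infty$. In between, the set of admissible joint laws is not convex. Moreover, for $k\ge2$ the Fréchet bounds on the joint distribution function remain sharp at every point, so integrating pointwise bounds gains nothing. We nevertheless solve the problem exactly for even moments (Theorem 1). We also find the sharp upper bound for contrasts and for product moments with a common reference arm (Theorem 3).

> (**Question 2**). *How far can such an assumption improve the assumption-free bounds?*

Theorems 2 and 4 give limits on the improvement, with matching examples. For instance, if both arms are uniform on $[0,1]$, monotonicity forces the variance of the effect to be $0$. Two hidden classes already allow $1/4$, and the Fréchet bound is $1/3$.

Sharp assumption-free bounds for even moments follow from Cambanis et al. (1976). See Heckman et al. (1997), Fan and Park (2010) and, most recently, Kawakami and Tian (2026). Hashimoto et al. (2026) use only marginal moments, and Gao et al. (2025) treat many arms by optimal transport. Other relaxations of rank invariance use stochastic monotonicity (Frandsen and Lefgren, 2021) or a stickiness parameter (Liang, 2026).

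The closest work is Masten and Poirier (2020), who let a fraction of subjects violate rank invariance. Their model mixes two copulas, so the violators have the same outcome distributions as everyone else. Our classes and violators may have any outcome distributions. We know of no earlier sharp bounds for this model.

## 2 Notations and Backgrounds

There are $R\ge2$ arms, each assigned with positive probability. We write $F_x(y)=\mathbb P(Y_x\le y)$ and let $Q_x$ be the corresponding quantile function. Throughout, $U$ is uniform on $(0,1)$, and $y^\pm=\max\{\pm y,0\}$.

**Structural causal models.** We consider $Y:=f_Y(X,W,U_Y)$, where $U_Y$ is a real latent variable and $W$ is a latent class. The potential outcomes are $Y_x=f_Y(x,W,U_Y)$.

**Assumption 1** (Exogeneity). $Y_x$ is independent of $X$ for every $x$.

The data then identify each $F_x$ and carry no further information on the joint law. A bound is *sharp* if it is the supremum or infimum over all admissible models with these marginals.

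**Comonotonicity.** Two vectors are *reversed* if one is strictly larger in some coordinate and strictly smaller in another. A law is *comonotone* if it is the law of $(Q_x(U))_x$. Equivalently, its support contains no reversed pair. The quantile function of a comonotone sum is the sum of the quantile functions (Dhaene et al., 2002).

**Comparison of joint laws.** A function $g$ is *submodular* if
$$g(y_0',y_1')+g(y_0,y_1)\le g(y_0',y_1)+g(y_0,y_1')\quad\text{whenever } y_0\le y_0',\ y_1\le y_1'.$$
Every convex function of $y_1-y_0$ is submodular.

Let $g$ be continuous and submodular, with $|g|\le C(1+|y_0|^m+|y_1|^m)$. Let $H,H'$ be joint distribution functions with the same marginals and finite $m$-th absolute moments. Then (Cambanis et al., 1976)
$$\int g\,dH'-\int g\,dH=\iint (H-H')\,d\nu_g. \tag{1}$$
Here $\nu_g$ is a nonnegative measure, with density $-\partial_0\partial_1g$ when $g$ is smooth. Taking $g=-y_0y_1$ shows that the comonotone law is the unique maximizer of $\mathbb E[Y_0Y_1]$.

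## 3 Moments of Causal Effects

### 3.1 Definition of latent monotonicity

Fix an integer $k\ge1$ and $\varepsilon\in[0,1)$.

**Assumption 2** (Latent monotonicity). $W\in\{0,1,\dots,k\}$ and $\mathbb P(W=0)\le\varepsilon$. For every $w\ge1$ and every $x$, the function $f_Y(x,w,\cdot)$ is nondecreasing.

Class $0$ is unrestricted, and $(k,\varepsilon)=(1,0)$ is the monotone model of Kawakami and Tian (2025). For two arms and $\varepsilon=0$, the assumption has a form that does not mention classes: the support of $(Y_0,Y_1)$ contains no $k+1$ points whose order is completely reversed by treatment. Appendix A.1 proves this equivalence.

Let $\sigma_{k,\varepsilon}(g)$ be the sharp upper bound on $\mathbb E[g]$ under Assumptions 1 and 2, and put $\sigma_k=\sigma_{k,0}$. Let $\sigma_\infty(g)$ be the sharp upper bound under Assumption 1 alone. For $g=(y_1-y_0)^m$ with $m$ even, $\sigma_\infty(g)$ is the Fréchet bound $\sigma_U^{(m)}$ of Kawakami and Tian (2025). It is attained by $(Q_0(U),Q_1(1-U))$.

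**Definition 1** (Block reversal). Let $\mathfrak I_{k,\varepsilon}$ be the set of systems $\mathcal I$ of intervals $(a_j,b_j)$ with
$$0\le a_1\le b_1\le\dots\le a_k\le b_k\le1,\qquad \sum_j(b_j-a_j)\ge1-\varepsilon .$$
Define
$$T_{\mathcal I}(u)=\begin{cases}u+1-a_j-b_j,&u\in(a_j,b_j),\\ 1-u,&\text{otherwise.}\end{cases}$$
The *block reversal* is the model $Y_0=Q_0(U)$, $Y_1=Q_1(T_{\mathcal I}(U))$.

The map $T_{\mathcal I}$ preserves Lebesgue measure. It reverses the order of the blocks and keeps the order inside each block. A block reversal therefore satisfies Assumption 2, with the blocks as classes. For $\varepsilon=0$, its copula is a shuffle of min (Mikusiński et al., 1992).

### 3.2 Bounding the moments of causal effects

For $u,v\in[0,1]$, put
$$d_{\mathcal I}(u,v)=\max_j\,\big(\min\{u-a_j,\ 1-v-a_j,\ b_j-u,\ b_j-1+v\}\big)^+ .$$
This is the distance from the interval with endpoints $u$ and $1-v$ to the complement of the blocks.

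**Lemma 1** (Improved Fréchet inequality). *Under Assumption 2, there is a single $\mathcal I\in\mathfrak I_{k,\varepsilon}$ such that, for all $y_0,y_1$,*
$$\mathbb P(Y_0\le y_0,Y_1\le y_1)\ge\big(F_0(y_0)+F_1(y_1)-1\big)^++d_{\mathcal I}\big(F_0(y_0),F_1(y_1)\big).$$
*The right side is the distribution function of the block reversal.*

The proof uses the height function from Mirsky's (1971) theorem on chains. For $k=2$ and permutations, the lemma is close to the description of 321-avoiding permutations by skew shapes (Billey et al., 1993).

**Theorem 1** (Sharp bounds on even moments). *Suppose Assumptions 1 and 2 hold and $\mathbb E|Y_x|^m<\infty$ for $x=0,1$. For every $g$ as in (1), the identified set of $\mathbb E[g(Y_0,Y_1)]$ is the interval*
$$\Big[\int_0^1 g\big(Q_0(u),Q_1(u)\big)\,du,\ \ \max_{\mathcal I\in\mathfrak I_{k,\varepsilon}}\int_0^1 g\big(Q_0(u),Q_1(T_{\mathcal I}(u))\big)\,du\Big].$$
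*In particular, for even $m$, the sharp upper bound on $\mathbb E[(Y_1-Y_0)^m]$ is*
$$\sigma_U^{(m)}-m(m-1)\min_{\mathcal I\in\mathfrak I_{k,\varepsilon}}\iint (y_1-y_0)^{m-2}\,d_{\mathcal I}\big(F_0(y_0),F_1(y_1)\big)\,dy_0\,dy_1. \tag{2}$$

For $\varepsilon=0$, the optimization is over $k-1$ cut points. Central moments follow by centering both outcomes, since the means are identified.

**Remark.** For $k\ge2$, a cut at $F_0(y_0)$ makes $d_{\mathcal I}$ vanish at any given point $(y_0,y_1)$. Hence no pointwise Fréchet bound improves. The gain in (2) arises because the same cuts must serve all points.

**Example 1** (Uniform arms). Let both arms be uniform on $[0,1]$. On a block of length $p$, the effect is constant and equals the block mean of $1-2U$. This lowers the Fréchet variance $1/3$ by $p^3/3$. Equal blocks are optimal, so the identified set of the variance is
$$\Big[0,\ \tfrac13\Big\{1-\frac{(1-\varepsilon)^3}{k^2}\Big\}\Big].$$
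For $k=1$ and small $\varepsilon$, the upper end is about $\varepsilon$. The copula mixture of Masten and Poirier (2020) gives $\varepsilon/3$. Letting the violators differ from other subjects thus nearly triples the bound.

With two classes and a cut at $t$, the skewness of the effect is $(1-2t)/\sqrt{t(1-t)}$, which takes every real value.

### 3.3 How far the Fréchet bound can be improved

Let $\bar\sigma_k^{(m)}$ and $\bar\sigma_\infty^{(m)}$ be the sharp upper bounds on the $m$-th central moment of $Y_1-Y_0$, with $k$ classes ($\varepsilon=0$) and with no restriction.

**Theorem 2** (Limits of improvement). *Let $k\ge2$.*

*(A). For even $m$ and all marginals with finite $m$-th moments,*
$$\bar\sigma_k^{(m)}\ge2^{1-m}\,\bar\sigma_\infty^{(m)}.$$
*For each $k$ and $m$, the constant cannot be increased.*

*(B). If the outcomes lie in $[0,1]$, then*
$$\bar\sigma_\infty^{(2)}-\bar\sigma_k^{(2)}\le\frac1{3(k-1)^2}.$$
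*If both marginals have densities at most $\beta$, this difference is at least $1/(3\beta^2k^2)$.*

Uniform arms have $\beta=1$, so the constant $1/3$ is asymptotically exact.

## 4 Product Moments of Causal Effects

In this section $\varepsilon=0$, and each class is monotone across all arms.

### 4.1 Bounding product moments and contrasts

Lemma 1 applies to each pair of arms, but the cuts may depend on the pair.

**Example 2** (No common cut). Let $(Y_0,Y_1,Y_2)$ equal $(-1,1,0)$ or $(1,1,0)$, each with probability $1/5$. These two points form one class. Otherwise let it equal $(0,0,1)$, which forms a second class.

Both $\mathbb P(Y_0\le-1,Y_1\le0)=0$ and $\mathbb P(Y_0\le0,Y_2\le0)=1/5$ attain the lower Fréchet bound. In Lemma 1, the first requires a cut in $[1/5,2/5]$ and the second a cut in $[3/5,4/5]$.

A common cut does exist if we ask only for the inequality that quadratic functions need. For a set $A$ of arms, write $Y_A=\sum_{x\in A}Y_x$ and $Q_A=\sum_{x\in A}Q_x$. The function $Q_A$ is in general not the quantile function of $Y_A$.

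**Lemma 2** (Two classes). *Suppose Assumption 2 holds with $(k,\varepsilon)=(2,0)$, and the outcomes have finite second moments. For disjoint nonempty sets of arms $A$ and $B$, there is $t\in[0,1]$ such that*
$$\mathbb E[Y_AY_B]\ge\int_0^1Q_A(u)\,Q_B\big((u-t)\bmod 1\big)\,du .$$

**Theorem 3** (Sharp upper bounds with several arms). *Suppose Assumptions 1 and 2 hold with $\varepsilon=0$, and the outcomes have finite second moments. Let $g$ be one of the following.*

*(A). $g=\big(\sum_{x\in A}c_xy_x-\sum_{x\in B}c_xy_x\big)^2$, where $A,B$ are disjoint and nonempty and all $c_x>0$.*

*(B). $g=(y_i-y_h)(y_j-y_h)$ for distinct $i,j,h$, with $A=\{h\}$ and $B=\{i,j\}$.*

*Then $\sigma_k(g)$ is the maximum of $\mathbb E[g]$ over the models*
$$Y_x=Q_x(U)\ \ (x\in A),\qquad Y_x=Q_x(T_{\mathcal I}(U))\ \ (x\in B),\qquad \mathcal I\in\mathfrak I_{k,0}.$$

Part (A) covers the variances of main effects and interactions in factorial designs. After a change of sign, part (B) gives the sharp lower bound on the covariance of two consecutive effects. An instance is the covariance of $Y_2-Y_1$ and $Y_4-Y_2$ in the cholesterol study of Kawakami and Tian (2025).

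**Example 3** (Four distinct arms). Let $g=(y_1-y_3)(y_2-y_4)$. Without Assumption 2, it is optimal to make $(Y_1,Y_2)$ comonotone and $(Y_3,Y_4)$ comonotone. With two classes, this fails.

Give probability $1/8$ to each of $(0,-3,1,-1)$ and $(3,0,1,-1)$, and probability $3/4$ to the zero vector. This model has two classes and $\mathbb E[g]=1/2$.

Now keep the marginals and make both pairs comonotone. Then $g=3$ on two events, each of probability at most $1/8$, and $g=0$ elsewhere. The zero vector has probability at least $1/4$. If both events occur, $(Y_1+Y_2,Y_3+Y_4)$ takes the three reversed values $(-3,1),(0,0),(3,-1)$, which requires three classes. Two classes therefore give at most $3/8$.

### 4.2 A limit for all moments and product moments

The next theorem also covers odd moments and four distinct arms. Its exponent does not depend on the number of arms.

**Theorem 4** (Order of the largest gain). *Let the outcomes lie in $[0,1]$. Let $g\in C^2([0,1]^R)$ have Hessian of operator norm at most $\Lambda$. For all marginals and all $k\ge1$,*
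$$0\le\sigma_\infty(g)-\sigma_k(g)\le4\Lambda R^{7/2}k^{-2}.$$
*The same holds for the lower bounds.*

*Conversely, let $g=(y_1-y_0)^m$ with $m\ge2$, or let $g=(y_i-y_j)(y_l-y_h)$ with $i\ne j$ and $l\ne h$. Then there are marginals and $c>0$ such that, for every $k$, one of the two sharp bounds improves by at least $ck^{-2}$.*

The proof sparsifies an optimal transport plan, as in Friesecke and Vögler (2018) and Alfonsi et al. (2021). Here the marginals are preserved exactly.

## 5 Estimation

Suppose the outcomes lie in $[0,1]$, and we have $n$ i.i.d. observations in each of two arms.

**Proposition 1.** *For even $m$, the plug-in estimator of (2) has mean absolute error at most $m/\sqrt n$, for all $k$ and $\varepsilon$. For $\varepsilon=0$, it can be computed exactly in $O(kn^2)$ operations.*

## 6 Conclusion

Latent monotonicity connects the identification and bounding results of Kawakami and Tian (2025). For even moments, every step between them is solved by block reversals. For bounded outcomes, the value of the assumption decays like $k^{-2}$, so a few unrecorded response types can remove most of it.

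We have not obtained exact formulas for odd moments, for product moments on four distinct arms, or for the lower bounds in the setting of Theorem 3. For these quantities, Theorem 4 gives the order of the largest gain. Sharp bounds on skewness, kurtosis and correlation in this model also remain open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Levels.** Write $z\prec z'$ if $z_0<z_0'$ and $z_1>z_1'$. This relation is transitive. Let $Z=(Y_0,Y_1)$, and let $E$ be the support of $Z$ on $\{W\ge1\}$. The set $E$ is a union of at most $k$ sets without reversed pairs, so it has no $\prec$-chain of $k+1$ points.

For $z\in\mathbb R^2$, let $\lambda(z)$ be the largest $r$ for which there are $z^1\prec\dots\prec z^r\prec z$ with all $z^i\in E$. Each set $\{\lambda\ge r\}$ is open, so $\lambda$ is Borel. Also $\lambda\le k-1$ on $E$. If $z\prec z'$, then $\lambda(z)\le\lambda(z')$, and the inequality is strict when $z\in E$.

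The $k$ level sets of $\lambda$ in $E$ thus have no reversed pairs. Since we used only the absence of chains of $k+1$ points, this also proves the equivalence stated in Section 3.1.

Discard the null set on which $W\ge1$ and $Z\notin E$, and put
$$L=2\lambda(Z)+\mathbb I(W\ge1).$$
For subjects $\omega,\omega'$ with $Z(\omega)\prec Z(\omega')$, we have
$$L(\omega)\le L(\omega'),\quad\text{with equality only at an even value.} \tag{3}$$
Indeed, if $L(\omega)$ is odd, then $Z(\omega)\in E$ and $\lambda$ strictly increases. If $L(\omega)$ is even, the monotonicity of $\lambda$ suffices.

Set $a_j=\mathbb P(L<2j-1)$ and $b_j=\mathbb P(L\le2j-1)$ for $j=1,\dots,k$. The lengths $b_j-a_j$ sum to $\mathbb P(W\ge1)$, so they define a system $\mathcal I\in\mathfrak I_{k,\varepsilon}$.

**The inequality.** Fix $y_0,y_1$. Let $u=F_0(y_0)$, $v=F_1(y_1)$ and $H=\mathbb P(Y_0\le y_0,Y_1\le y_1)$. Consider
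$$G=\{Y_0\le y_0,\ Y_1>y_1\},\qquad G'=\{Y_0>y_0,\ Y_1\le y_1\}.$$
Every subject in $G$ precedes every subject in $G'$ under $\prec$. By (3), for each $j$, either $L<2j-1$ throughout $G$ or $L>2j-1$ throughout $G'$. Hence $\mathbb P(G)\le a_j$ or $\mathbb P(G')\le1-b_j$. Since $H=u-\mathbb P(G)=v-\mathbb P(G')$,
$$H\ge\min\{u-a_j,\ v-1+b_j\}\qquad\text{for every } j. \tag{4}$$

If $u$ and $1-v$ both lie in $(a_j,b_j)$, the right side of (4) equals $(u+v-1)^++d_{\mathcal I}(u,v)$. Otherwise $d_{\mathcal I}(u,v)=0$, and the claim is the Fréchet inequality.

**The block reversal.** Let $C=\mathbb P(U\le u,\,T_{\mathcal I}(U)\le v)$. If $t$ lies in no block, then $T_{\mathcal I}$ maps $(0,t)$ onto $(1-t,1)$ up to null sets.

Suppose $u$ and $1-v$ lie in block $j$. Only that block contributes to $C$, and $C=\min\{u-a_j,v-1+b_j\}$. Otherwise some $t$ between $u$ and $1-v$ lies in no block. Then $C=0$ if $u\le t\le1-v$, and $C=u+v-1$ if $1-v\le t\le u$. In all cases $C=(u+v-1)^++d_{\mathcal I}(u,v)$. ∎

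### A.2 Proof of Theorem 1

Every joint distribution function is at most $\min\{F_0,F_1\}$. By Lemma 1, every admissible one is at least that of some block reversal. Applying (1) gives both bounds.

The set $\mathfrak I_{k,\varepsilon}$ is compact and convex, and $d_{\mathcal I}$ is continuous in $\mathcal I$. The block reversal is therefore weakly continuous in $\mathcal I$. Since the marginals are fixed, $g$ is uniformly integrable, so $\mathbb E[g]$ is continuous in $\mathcal I$.

Its range is thus a compact interval. The range contains the comonotone value, which corresponds to the single block $(0,1)$. Each block reversal, with an independent $X$, reproduces the observed law. Finally, (2) follows from (1) and Lemma 1. ∎

### A.3 Proof of Theorem 2

**(A).** Center both outcomes. The two-block reversal with cut $t$ has $T(u)=(u-t)\bmod1$. If $t$ is uniform, then $U$ and $T(U)$ are independent. Hence $\bar\sigma_k^{(m)}$ is at least the value under independence.

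That value is at least $\mathbb E Y_0^m+\mathbb EY_1^m$. This classical fact is immediate for $m=2$. For even $m\ge4$, it follows by taking expectations, with $a=Y_1$ and $b=-Y_0$, in
$$\begin{aligned}&(a+b)^m-a^m-b^m-ma^{m-1}b-mab^{m-1}\\&\qquad=\frac{m!}{(m-4)!}\int_0^a\!\!\int_0^b(a-s)(b-r)(s+r)^{m-4}\,dr\,ds\ \ge0.\end{aligned}$$
By convexity, $\bar\sigma_\infty^{(m)}\le2^{m-1}(\mathbb EY_0^m+\mathbb EY_1^m)$. This proves the inequality.

For optimality, give both arms the quantile function
$$Q(u)=-\max\{u,\eta\}^{-1/m}\quad(u<1/2),\qquad Q(u)=-Q(1-u)\quad(u>1/2).$$
The mean is zero, and $M=\mathbb EY_0^m\to\infty$ as $\eta\to0$. By symmetry, $\bar\sigma_\infty^{(m)}=2^mM$.

Consider a block on which $T(u)=u+c$. By symmetry, assume $c\ge0$. Where the two outcomes have the same sign, $(Y_1-Y_0)^m\le Y_0^m+Y_1^m$. They have opposite signs only if $u<1/2<u+c$. There we must add the terms $\binom mr|Y_0|^r|Y_1|^{m-r}$ for $1\le r<m$. Each product integrates to at most
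$$\int_0^{1-c}u^{-r/m}(1-c-u)^{-(m-r)/m}\,du=\frac{\pi}{\sin(\pi r/m)}.$$
Theorem 1 now gives $\bar\sigma_k^{(m)}\le2M+kC_m$, with $C_m$ independent of $\eta$. Let $\eta\to0$.

**(B).** The function $D(u)=Q_1(1-u)-Q_0(u)$ is nonincreasing with values in $[-1,1]$, and $\bar\sigma_\infty^{(2)}=\operatorname{Var}D(U)$. Partition the line into half-open cells of length $h=2/(k-1)$, with a uniformly random offset. The interval $[-1,1]$ meets at most $k$ cells, and their preimages under $D$ form a block system.

On each block, the effect under the block reversal has the same mean as $D(U)$. Its total variance is at least the variance of these block means. Hence
$$\bar\sigma_k^{(2)}\ge\operatorname{Var}D(U)-\mathbb E\big[\operatorname{Var}(D(U)\mid\text{block})\big].$$
The last term is at most the mean squared distance from $D(U)$ to the midpoint of its cell. Averaged over the offset, this equals $h^2/12=1/\{3(k-1)^2\}$.

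For the lower bound, consider a block $(a,b)$ of length $p$. Relative to $(Q_0(U),Q_1(1-U))$, it increases $\mathbb E[Y_0Y_1]$ by
$$\frac12\int_0^p\big[Q_0(a+s)-Q_0(b-s)\big]\big[Q_1(1-b+s)-Q_1(1-a-s)\big]\,ds .$$
Both brackets have the sign of $2s-p$ and absolute value at least $|2s-p|/\beta$. The variance therefore drops by at least $p^3/(3\beta^2)$. Sum over the blocks, use $\sum_j p_j^3\ge k^{-2}$, and apply Theorem 1. ∎

### A.4 Proof of Lemma 2

Label the classes so that $p=\mathbb P(W=1)\le1/2$. If $p=0$, take $t=0$. Assume $p>0$, and put $\mu=\mathbb E[Y_A\mid W=1]$.

**Choice of the cut.** We choose $t\in[p,1-p]$ and constants $c_x\in[Q_x(t-),Q_x(t+)]$ for $x\in A$, as follows.

1. If $\mu>Q_A(1-p)$, take $t=1-p$ and $c_x=Q_x(t)$.
2. If $\mu<Q_A(p)$, take $t=p$ and $c_x=Q_x(t)$.
3. Otherwise, choose $t$ with $Q_A(t-)\le\mu\le Q_A(t+)$, and choose the $c_x$ to sum to $\mu$.

For $x\in B$, take $c_x=Q_x(1-t)$. Subtract $c_x$ from each $Y_x$. This does not change the difference between the two sides of the lemma. Put
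$$\alpha_\pm=\sum_{x\in A}\mathbb E[Y_x^\pm\mid W=1],\qquad \gamma_\pm=\sum_{x\in B}\mathbb E[Y_x^\pm\mid W=1].$$
In the three cases we have $\alpha_+\ge\alpha_-$, $\alpha_+\le\alpha_-$ and $\alpha_+=\alpha_-$, respectively.

**One pair of arms.** Let $Y$ and $Z$ be the outcomes of one arm in $A$ and one arm in $B$. Put $Y_*=Q_Y(U)$ and $Z_*=Q_Z((U-t)\bmod1)$. On $\{U<t\}$ we have $Y_*\le0\le Z_*$, and on $\{U>t\}$ we have $Z_*\le0\le Y_*$. Thus
$$\mathbb E[Y_*Z_*]=-\mathbb E[Y_*^+Z_*^-]-\mathbb E[Y_*^-Z_*^+].$$

For $a,b>0$, let $e=\mathbb P(Y>a)$ and $f=\mathbb P(Z<-b)$. Let $e_w$ and $f_w$ be their parts in class $w$, whose mass is $p_w$. The definition of $(Y_*,Z_*)$ and monotonicity within classes give
$$\begin{aligned}\mathbb P(Y_*>a,\ Z_*<-b)&=\big(e+f-(1-t)\big)^+,\\ \mathbb P(Y>a,\ Z<-b,\ W=w)&=(e_w+f_w-p_w)^+ .\end{aligned}$$
Summed over the classes with $p_w\ge1-t$, the second line is at most the first. Class 2 always satisfies this condition, and class 1 does when $t=1-p$. Integrating over $a$ and $b$ gives
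$$\mathbb E[Y^+Z^-]\le\mathbb E[Y_*^+Z_*^-]+\mathbb I(t<1-p)\,p\,\mathbb E[Y^+Z^-\mid W=1].$$
The same argument on the block of length $t$ gives
$$\mathbb E[Y^-Z^+]\le\mathbb E[Y_*^-Z_*^+]+\mathbb I(t>p)\,p\,\mathbb E[Y^-Z^+\mid W=1].$$
Also, $\mathbb E[Y^+Z^++Y^-Z^-]\ge p\,\mathbb E[Y^+Z^++Y^-Z^-\mid W=1]$.

Within class 1, the variables $Y^+,Z^+$ are nondecreasing in $U_Y$, and $Y^-,Z^-$ are nonincreasing. By Chebyshev's association inequality, the conditional means of $Y^+Z^+$ and $Y^-Z^-$ are at least the products of the conditional means. Those of $Y^+Z^-$ and $Y^-Z^+$ are at most these products.

**Summation.** Summing over all pairs of arms, the left side of the lemma minus the right side is at least
$$p\,\big\{\alpha_+\gamma_++\alpha_-\gamma_--\mathbb I(t<1-p)\,\alpha_+\gamma_--\mathbb I(t>p)\,\alpha_-\gamma_+\big\}.$$
In the three cases, the expression in braces is at least
$$(\alpha_+-\alpha_-)\gamma_+,\qquad(\alpha_--\alpha_+)\gamma_-,\qquad(\alpha_+-\alpha_-)(\gamma_+-\gamma_-),$$
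respectively. Each is nonnegative. ∎

### A.5 Proof of Theorem 3

Arms absent from $g$ may be ignored: given a model for the other arms, assign them their full marginals, monotonically, within each class. Absorb the weights $c_x$ into the outcomes. In both cases, $g$ is then the sum of

- functions of single coordinates,
- a positive multiple of $y_xy_{x'}$ for every pair of distinct arms in the same set $A$ or $B$, and
- a negative multiple of $y_Ay_B$.

**A maximizer exists.** Take a maximizing sequence. The $k$ subprobability laws of the classes are tight, so they converge weakly along a subsequence. Being reversed is an open condition, so no limit has a reversed pair in its support. The limits thus define a $k$-class model with the given marginals. Uniform integrability shows that it attains $\sigma_k(g)$.

**At a maximizer, each of $A$ and $B$ is comonotone.** This is clear if only one class has positive mass. Otherwise, take any two such classes and condition on their union. Replace this conditional law by the two-block reversal from Lemma 2, built from the conditional marginals. The result is again a $k$-class model with the same marginals.

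This replacement does not increase $\mathbb E[Y_AY_B]$. Each conditional product moment within $A$ or within $B$ becomes its comonotone value. By (1), that is a strict increase unless the pair was already comonotone on the union. Optimality therefore forces these pairs to be comonotone on every union of two classes.

Any two support points lie in the supports of at most two classes. Hence $(Y_x)_{x\in A}$ is comonotone in the whole population, and so is $(Y_x)_{x\in B}$.

**Reduction to two arms.** The sums $Y_A$ and $Y_B$ now have quantile functions $Q_A$ and $Q_B$, and the pair $(Y_A,Y_B)$ satisfies Assumption 2. Theorem 1 gives $\mathcal I\in\mathfrak I_{k,0}$ with
$$\mathbb E[Y_AY_B]\ge\int_0^1Q_A(u)\,Q_B(T_{\mathcal I}(u))\,du.$$
All other terms of $g$ have the same expectations under the maximizer and under this block reversal. The block reversal is therefore also a maximizer. ∎

### A.6 Proof of Theorem 4

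We use multi-marginal duality for a continuous function on $[0,1]^R$ (Kellerer, 1984; Pass, 2015). It provides an optimal law $\pi$ and continuous functions $\phi_x$ with
$$\phi_x(y_x)=\max_{y_{-x}}\Big\{g(y)-\sum_{x'\ne x}\phi_{x'}(y_{x'})\Big\},\qquad\sum_x\mathbb E[\phi_x(Y_x)]=\sigma_\infty(g).$$
The function $\Gamma(y)=\sum_x\phi_x(y_x)-g(y)$ is nonnegative and vanishes $\pi$-almost surely. Every law with the given marginals satisfies $\sigma_\infty(g)-\mathbb E[g]=\mathbb E[\Gamma]$.

**Construction of the classes.** Let $n=\lceil k/R\rceil$. For $i=1,\dots,n$, put
$$I_{xi}=\{u\in(0,1):2(i-1)/n<u+Q_x(u)\le2i/n\},$$
and discard the intervals of length zero. Let $J_{xi}$ be the closed convex hull of $Q_x(I_{xi})$. The lengths satisfy $|I_{xi}|+|J_{xi}|\le2/n$, so
$$|I_{xi}|\,|J_{xi}|\le n^{-2}. \tag{5}$$

Represent $\pi$ as the law of $(Q_x(U_x))_x$ with uniform $U_x$. The probabilities of the cells $\prod_xI_{x,i_x}$ solve the linear system that prescribes the marginal masses $|I_{xi}|$. This system has rank at most $R(n-1)+1\le k$. By Carathéodory's theorem, it has a nonnegative solution supported on at most $k$ of the cells of positive probability.

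Make each such cell a class, with the weight given by this solution. Within the class, let the $U_x$ be comonotone and uniform on the sides of the cell. This defines a $k$-class model with the correct marginals.

**The loss.** The function $\psi_x(s)=\phi_x(s)+\Lambda s^2/2$ is a maximum of convex functions. Their slopes lie in a fixed closed interval $S_x$ of length at most $\Lambda(\sqrt R+1)$. Let $\omega_{xi}$ be the diameter of the set of subgradients of $\psi_x$ at points of $J_{xi}$ that belong to $S_x$.

The nondegenerate intervals $J_{xi}$ are ordered and have disjoint interiors. Taking every second one gives pairwise disjoint closed intervals. Monotonicity of subgradients then yields
$$\sum_{i:\,|J_{xi}|>0}\omega_{xi}\le2\Lambda(\sqrt R+1). \tag{6}$$

For each chosen cell, the box $\prod_xJ_{x,i_x}$ contains a point $z$ with $\Gamma(z)=0$. At this point, $\xi_x=\partial_xg(z)+\Lambda z_x\in S_x$ is a subgradient of $\psi_x$ at $z_x$. The function $g(y)+\Lambda|y|^2/2$ is convex, so it lies above its tangent plane at $z$. For $y$ in the box, it follows that
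$$\Gamma(y)\le\sum_x\big\{\psi_x(y_x)-\psi_x(z_x)-\xi_x(y_x-z_x)\big\}\le\sum_x|J_{x,i_x}|\,\omega_{x,i_x}.$$
Take expectations in the $k$-class model and use (5) and (6):
$$\mathbb E[\Gamma]\le\sum_{x,i}|I_{xi}|\,|J_{xi}|\,\omega_{xi}\le\frac{2\Lambda R(\sqrt R+1)}{n^2}\le\frac{4\Lambda R^{7/2}}{k^2}.$$
Applying this to $-g$ treats the lower bounds.

**Matching examples.** For $g=(y_1-y_0)^m$, let $Y_0$ be uniform on $[0,1/3]$ and $Y_1$ uniform on $[2/3,1]$. The effect always lies in $[1/3,1]$, so Theorem 1 applies to the convex function $((y_1-y_0)^+)^m$.

On a block of length $p$, the effect is constant and equals the block mean of $1-2U/3$, whose conditional variance is $p^2/27$. The second derivative of $s^m$ is at least $m(m-1)3^{2-m}$ on $[1/3,1]$. Therefore
$$\sigma_\infty(g)-\sigma_k(g)\ge\frac{m(m-1)3^{2-m}}{54\,k^2}.$$

For a product moment, some monomial $y_xy_{x'}$ with $x\ne x'$ has a nonzero integer coefficient. Make these two arms uniform and all others constant. By Example 1, the smallest value of $\mathbb E[Y_xY_{x'}]$ with $k$ classes exceeds the unrestricted minimum by $1/(6k^2)$. All other terms of $g$ have fixed expectations. ∎

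### A.7 Proof of Proposition 1

The function $s^m$ is $m$-Lipschitz on $[-1,1]$, and every $T_{\mathcal I}$ preserves measure. The estimation error is therefore at most
$$m\sum_x\int_0^1|\hat Q_x-Q_x|=m\sum_x\int_0^1|\hat F_x-F_x|.$$
Each of the two integrals on the right has expectation at most $1/(2\sqrt n)$.

Now let $\varepsilon=0$. Then $d_{\mathcal I}(u,v)$ is the smallest distance from the interval between $u$ and $1-v$ to a cut point, counting $0$ and $1$. For empirical marginals, $u$ and $v$ are multiples of $1/n$. While each cut stays in one cell of this grid, each distance is affine. The integral in (2) is thus concave in the cuts on every product of cells, and it has a minimizer on the grid.

In terms of order statistics, the block $(a/n,b/n)$ contributes
$$\frac1n\sum_{s=1}^{b-a}\big(Y_{1,(n-b+s)}-Y_{0,(a+s)}\big)^m.$$
Prefix sums along diagonals give all these values in $O(n^2)$ operations. Dynamic programming over the position of the last cut then finds the best $k$ blocks in $O(kn^2)$ operations. ∎
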